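# Private Collaborative Online Mean Estimation That Is Uniformly Faster Than Local and Nearly Ideal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents estimate their own means from bounded data streams and may exchange only differentially private messages. Some agents share a mean, but it is not known which. For known variances, Yakimenka et al. proved that their collaborative algorithm eventually beats the local sample means. The waiting time in that result cannot be bounded independently of the gaps between the means. We give an algorithm for *unknown* variances, with pure differential privacy over an infinite horizon, that beats the local approach after a polynomial time that does not depend on the means. Its limiting error exceeds the ideal error, attained with public data and known classes, by an amount exponentially small in an effective dimension. A converse shows that the exponent is optimal for every variance profile, even without privacy. For $M$ agents of equal variance in $K$ classes, the exponent is $(1-\ln 2)(M-K)/2$. We also find the exponent when the error may exceed the local one by a factor $1+\rho$. If $\rho$ grows slowly with time, every agent attains the ideal limit exactly.

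## I. Introduction

An agent that learns from its own data stream can learn faster by pooling data with similar agents. Pooling with a dissimilar agent introduces bias, and any exchange may reveal sensitive data. A collaborative method should therefore approach the accuracy of ideal pooling, never do worse than working alone, and protect the data.

Asadi et al. [1] formulated online personalized mean estimation, in which the agents fall into unknown classes of equal mean. Galante et al. [2] developed scalable versions on graphs, and Stanković [3] added online estimates of the variance and kurtosis. These algorithms share data without protection.

Yakimenka, Weng, Lin, Rosnes, and Kliewer [4] introduced differential privacy (DP) into the problem. Their algorithm, Private-ColME, pools the noisy means of the agents that pass a hypothesis test. Their main result [4, Thm. 1] assumes known variances and at least two agents in every class. It states that the average mean squared error is below the local one for all sufficiently large times. It gives neither the waiting time nor the size of the gain, and the extension to unknown variances is left open. The sequel [5] treats communication graphs, again with known variances and now with an oracle decision rule.

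The tension between doing well on a submodel and doing well everywhere was studied by Hodges and Lehmann [6] and Bickel [7], and recently in [8], [9]. Consistent model selection is known to make the normalized worst-case risk unbounded [10]. Our converse uses a change of measure in the manner of Brown and Low [11]. Our estimator is a variant of the James–Stein rule [12], with the effective dimension identified by Bock [13]. Shrinkage toward several prescribed targets is due to George [14], and asymptotic dominance for a prescribed restriction is studied in [15]. A target chosen from the data can destroy dominance [16], and this is the main obstacle in our setting. We handle non-Gaussian data with the zero-bias transform [17], applied to shrinkage in [18]. Related test-based aggregation of high-dimensional means appears in [19]. That privacy can be asymptotically free for a single population was shown in [20].

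This paper establishes the following for a new algorithm that does not know the variances.

- **A uniform guarantee.** The algorithm is strictly better than local after a time polynomial in the number of agents, the inverse privacy parameter, and the inverse of the smallest standard deviation. Nothing is assumed about gaps or class sizes (Theorem 1(a)). Private-ColME has no such guarantee (Proposition 2).
- **A nearly ideal limit.** The same algorithm comes exponentially close to the ideal error (Theorem 1(b)). If the uniform guarantee is relaxed, it attains the ideal error for every agent (Theorem 1(c)).
- **A matching converse.** No estimator with the same uniform guarantee has a better exponent, even if it sees all raw data (Theorem 2 and Corollary 1). To our knowledge, this exponent has not been determined before.
- **Stronger privacy.** One budget $\epsilon$ covers all messages, to all recipients, for all time (Proposition 1). The guarantees in [4] are per recipient, and for its second mechanism they weaken over time.

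## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $w_+=\max\{w,0\}$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The all-ones vector is $\mathbf 1$, the $a$-th unit vector is $\mathbf 1_a$, and the identity matrix is $I$. The Laplace distribution $\mathcal L(0,b)$ has variance $2b^2$. The symbol $\Rightarrow$ denotes convergence in distribution.

### B. System Model (Problem Formulation)

There are $M\ge2$ agents. At time $t$, agent $a$ receives $X_a^{(t)}\sim\mathcal D_a$, and all samples are independent. As in [4], the samples lie in a common bounded interval. Its length is known and is scaled to $1$. Its position need not be known.

The tuple $(\mathcal D_a)_{a\in[M]}$ is an *instance*. Its means $\mu_a$ and variances $\sigma_a^2>0$ are unknown. Put $\sigma_{\min}=\min_a\sigma_a$ and $\Sigma=\operatorname{diag}(\sigma_a^2)$. The class of $a$ is $\mathcal C_a=\{b:\mu_b=\mu_a\}$. Let $K$ be the number of classes and $\Delta$ the smallest distance between distinct means, with $\Delta=\infty$ if $K=1$.

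At each step, an agent may query one other agent. It then forms an estimate $\mu_a^{(t)}$, which it keeps to itself. We measure performance by
$$R_t=t\sum_{a\in[M]}\mathbb E\big[(\mu_a^{(t)}-\mu_a)^2\big],\tag{1}$$
which is $Mt$ times the average mean squared error of [4]. The sample mean of agent $a$ is $\bar X_a^{(t)}$. Dropping the agent index gives the vector over all agents.

### C. Differential Privacy

**Definition 1** ([21]). A protocol is *$\epsilon$-DP* if changing one sample of one agent changes the probability of any event concerning the entire infinite transcript of messages by a factor of at most $e^\epsilon$.

### D. Mathematical Tools

Consider a partition of $[M]$ into groups and a positive diagonal matrix $V=\operatorname{diag}(V_b)$. The associated *residual map* $P$ is
$$(Py)_a=y_a-\frac{\sum_{b\in\mathcal G}y_b/V_b}{\sum_{b\in\mathcal G}1/V_b},\qquad \mathcal G\text{ the group containing }a.\tag{2}$$

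**Lemma 1.** We have $P^2=P$, and $\ker P$ consists of the vectors that are constant on each group. The entries of $P$ lie in $[-1,1]$, and the rows and columns of singleton groups vanish. Moreover,
$$PV=VP^{\top}=PVP^{\top},\qquad 0\preceq PV\preceq V.$$

*Proof.* The first claims follow from (2). The matrix $V-PV$ is block diagonal, with the constant entry $(\sum_{b\in\mathcal G}1/V_b)^{-1}$ on the block of $\mathcal G$. It is therefore symmetric and positive semidefinite. Hence $PV=VP^\top$ and $PVP^\top=P^2V=PV$. ∎

**Lemma 2** (zero-bias transform [17]). Let $X$ take values in an interval and have mean $\mu$ and variance $\sigma^2\in(0,\infty)$. There is a random variable $X^*$, with a density supported in the same interval, such that
$$\mathbb E[(X-\mu)f(X)]=\sigma^2\,\mathbb E[f'(X^*)]$$
for every Lipschitz function $f$.

**Lemma 3** (asymptotic representation [22]). Let the model $(\mathbb P_\theta)$, $\theta\in\mathbb R^M$ near $0$, be differentiable in quadratic mean at $0$, with Fisher information $\Sigma^{-1}$. Let $\hat h_t$ be statistics of $t$ i.i.d. observations that are tight under $\mathbb P_0^t$. Then there are a subsequence and a randomized statistic $\hat h$ of $N\sim\mathcal N(h,\Sigma)$ such that, for every $h$, we have $\hat h_t\Rightarrow\hat h$ under $\mathbb P^t_{h/\sqrt t}$ along the subsequence.

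This is [22, Thm. 7.10], applied along a subsequence on which $\hat h_t$ and the normalized score converge jointly. Convergence under every $h$ then follows from [22, Thms. 6.6 and 7.2].

## III. Our Approach

The algorithm has two parameters: a tolerance $\rho\ge0$ and an integer $q\ge2$. The choice $\rho=0$, $q=2$ already gives the uniform guarantee and the optimal exponent. A larger $q$ identifies the classes sooner.

### A. Released Statistics

Let $\tau_k=2Mk^2$. At time $\tau_k$, agent $b$ computes its $k$-th *release*,
$$F_b^{(k)}=\sum_{i\le\tau_k}X_b^{(i)}+\sum_{l\le k}Z_{b,l},\qquad Q_b^{(k)}=\sum_{i\le\tau_k/2}\big(X_b^{(2i)}-X_b^{(2i-1)}\big)^2+\sum_{l\le k}Z'_{b,l}.\tag{3}$$
The noises $Z_{b,l},Z'_{b,l}$ are i.i.d. $\mathcal L(0,2/\epsilon)$. Each is drawn once and is used for all recipients. This is the noisy partial-sum construction of [23], [4], with growing blocks. Squared differences are a classical way to estimate a variance, also used in [3].

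During the next $M-1$ steps, each agent collects the $k$-th releases of the others in round-robin order. All agents hold the same $M$ releases by time $\tau_k+M$.

### B. Decision Rule

At time $t$, let $k$ be the largest index with $\tau_k+M\le t$, or $k=0$ if there is none. Let $j$ be the smallest power of two that is at least $t^{1/2-3/(4q)}$. If $j\ge k$, each agent outputs its sample mean. Otherwise, put
$$s=\tau_j,\qquad n=\tau_k-s,\qquad \delta=\frac{\ln t}{\sqrt s},$$
and
$$U_b=\frac{F_b^{(j)}}{s},\qquad V_b=\frac{Q_b^{(j)}}{s}\ \text{ clipped to }[1/t,1],\qquad Y_b=\frac{F_b^{(k)}-F_b^{(j)}}{n}.\tag{4}$$
The first $s$ samples of every agent and the noises with $l\le j$ form the *pilot*. The vector $Y$ is independent of the pilot.

Sort the $U_b$ and cut the list wherever two neighbors differ by more than $2\delta$. Let $\hat P$ be the residual map (2) for the resulting groups and the weights $V_b$. Put $\hat T=\operatorname{tr}(\hat PV)$ and $\hat S=\operatorname{tr}V$. Let $\hat\nu$ be the largest $V_b$ in a nonsingleton group, or $0$ if there is no such group.

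### C. Shrinkage

Define
$$c=2\hat T+\rho\hat S-(4q+1)\hat\nu,\qquad \zeta=t^{-5/4},\qquad\gamma=t^{-6/5}.\tag{5}$$
The shrinkage is *active* if there is a nonsingleton group and $c\ge t^{-1/2}$. In that case, let
$$\psi(u)=\big(\min\{1,(c/u)^q\}-\zeta\big)_+,\qquad g(y)=-\psi\big(t\|\hat Py\|^2\big)\,\hat Py,\tag{6}$$
with $\psi(0)=1-\zeta$. Otherwise, let $g=0$. With $\bar Y=M^{-1}\sum_bY_b$, the estimate is
$$\mu_a^{(t)}=\bar X_a^{(t)}+g_a(Y)-\gamma\,(Y_a-\bar Y).\tag{7}$$

When $t\|\hat PY\|^2\le c$, the term $g$ pools each group almost fully. For larger residuals it fades, as in the James–Stein rule. The cutoff $\zeta$ makes $g$ vanish before its correlation with the pilot can do harm. The cutoff has a small cost, and the last term of (7) pays for it.

### D. Algorithm

**Algorithm 1** (agent $a$ at time $t$).

1. Receive $X_a^{(t)}$ and update the running sums.
2. If $t=\tau_l$ for some $l$, form the release (3).
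3. If a collection round is in progress, query the next agent.
4. If $j\ge k$, output $\bar X_a^{(t)}$. Otherwise, compute (4)–(6) and output (7).

An agent needs only the two latest rounds of releases and the rounds indexed by powers of two. It therefore stores $O(M\log t)$ numbers and performs $O(M\log M)$ operations per step. By time $t$ it has made $O(\sqrt{Mt})$ queries.

## IV. Privacy

**Proposition 1.** Algorithm 1 is $\epsilon$-DP.

*Proof.* The query schedule is fixed, so the transcript is a function of the increments $F_b^{(k)}-F_b^{(k-1)}$ and $Q_b^{(k)}-Q_b^{(k-1)}$. These carry independent Laplace noises. Changing one sample shifts only two increments, each by at most $1$. Each shift changes a Laplace density by a factor of at most $e^{\epsilon/2}$. ∎

## V. Performance Analysis

### A. Local and Ideal Performance

The local approach has $R_t=S$, where $S=\operatorname{tr}\Sigma$. Let $P$ be the residual map for the true classes and variances. Put $\Gamma=P\Sigma$ and $T=\operatorname{tr}\Gamma$. With public data, known classes, and known variances, inverse-variance pooling has $R_t=J$, where
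$$J=\sum_{a\in[M]}\Big(\sum_{b\in\mathcal C_a}\sigma_b^{-2}\Big)^{-1}=S-T.\tag{8}$$
The ideal benchmark in [4] is $\sum_a\sigma_a^2/|\mathcal C_a|$. It equals $J$ when the variances are constant within classes and is larger otherwise.

Suppose that $K<M$. Let $\lambda=\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\Gamma$, and let $\nu$ be the largest variance in a nonsingleton class. Define
$$x=2T+\rho S,\qquad D=\frac x\lambda,\qquad \Lambda=\sup_{0\le\eta<1/(2\lambda)}\Big\{\eta x+\frac12\sum_i\ln(1-2\eta\lambda_i)\Big\}.\tag{9}$$
The number $D\ge2$ is the effective dimension. The number $\Lambda$ is the Chernoff exponent of the event $\|G\|^2\ge x$ for $G\sim\mathcal N(0,\Gamma)$.

**Lemma 4.** The supremum in (9) is attained at a point $\eta_*\in[\frac1{4\lambda},\frac1{2\lambda})$ satisfying $\sum_i\lambda_i/(1-2\eta_*\lambda_i)=x$. Moreover,
$$\nu\le2\lambda,\qquad \frac{1-\ln2}{4}\,D\le\Lambda\le\frac D2.$$
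If all variances are equal and $\rho=0$, then $D=2(M-K)$ and $\Lambda=\frac{1-\ln2}{2}(M-K)$.

*Proof.* The objective is concave, with derivative $x-\sum_i\lambda_i/(1-2\eta\lambda_i)$. This is at least $x-2T\ge0$ at $\eta=1/(4\lambda)$ and tends to $-\infty$ at $1/(2\lambda)$. The first claim and the bound $\Lambda\le D/2$ follow.

For the lower bound, take $\eta=1/(4\lambda)$, and use $T\le x/2$ and $\ln(1-w/2)\ge-w\ln2$ on $[0,1]$. For equal variances and $\rho=0$, this $\eta$ is optimal and both inequalities are equalities.

If a nonsingleton agent $a$ has variance $\nu$, then $\sum_{b\in\mathcal C_a}\sigma_b^{-2}\ge2/\nu$. Hence $\lambda\ge\Gamma_{aa}\ge\nu/2$. ∎

### B. Convergence of Algorithm 1

**Theorem 1.** Fix $q\ge2$ and $\epsilon>0$. Algorithm 1 has the following properties.

**(a)** Let $A=M(1+\rho)/(\sigma_{\min}\min\{1,\epsilon\})$. There is a constant $C$, depending only on $q$, such that for every instance and every $t\ge A^C$,
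$$R_t\le\Big(1+\rho-\tfrac12t^{-6/5}\Big)S.\tag{10}$$
In particular, for $\rho=0$ the algorithm is strictly better than local from a time that does not depend on the means.

**(b)** If $\rho$ is fixed and $K<M$, then $R_t$ converges, and
$$J\le\lim_{t\to\infty}R_t\le J+4q\,e^{4q}\,\lambda\,e^{-\Lambda}.\tag{11}$$
The limit is below $S$ exactly when $x>(4q+1)\nu$.

**(c)** If the value $\rho=\ln t$ is used at time $t$, then for every agent $a$,
$$\lim_{t\to\infty}t\,\mathbb E\big[(\mu_a^{(t)}-\mu_a)^2\big]=\Big(\sum_{b\in\mathcal C_a}\sigma_b^{-2}\Big)^{-1}.$$

Parts (b) and (c) also hold for instances that vary with $t$, provided that the classes are fixed, the variances converge to positive limits, and $\Delta>4t^{-1/2+3/(4q)}\ln t$ for large $t$. The limiting variances are then used in (8), (9), and (c).

*Proof.* See Appendix A. ∎

Part (a) with $\rho=0$ gives the conclusion of [4, Thm. 1], including asymptotic unbiasedness, without the assumptions on variances and class sizes. Its margin is of lower order. What matters is that it holds for all means at once and together with (b).

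**Remark 1.** Suppose that a lower bound on $\sigma_{\min}$ is known, as it is in [4, Thm. 1]. The agents can then output their sample means until the time given in (a). With $\rho=0$, this yields $R_t\le S$ for *every* $t\ge1$ and every instance that obeys the bound. Part (b) is unaffected.

### C. Converse

An estimator can be tailored to a single instance, so a lower bound must involve nearby instances. Fix an instance with $K<M$. For $h\in\mathbb R^M$ and large $t$, define
$$\mathcal D_a^{h,t}(\mathrm dw)=\Big(1+\frac{h_a(w-\mu_a)}{\sigma_a^2\sqrt t}\Big)\mathcal D_a(\mathrm dw).\tag{12}$$
This distribution has the same support as $\mathcal D_a$, mean $\mu_a+h_a/\sqrt t$, and variance tending to $\sigma_a^2$. Let $\mathcal H=\ker P$ be the space of vectors that are constant on each class. For $h\in\mathcal H$ and large $t$, the classes are unchanged.

For a sequence of estimators, let $r(h)$ be the limit superior of $R_t$, evaluated at time $t$ on the instance (12). The estimators may be randomized and may use all $Mt$ raw samples. They may depend on the fixed instance, but not on $h$.

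**Theorem 2.** Every sequence of estimators satisfies $\sup_{h\in\mathcal H}r(h)\ge J$. If $r(h)\le(1+\rho)S$ for all $h\in\mathbb R^M$, then
$$\sup_{h\in\mathcal H}r(h)\ge J+\lambda\exp\big(-\Lambda-14D^{2/3}\big).\tag{13}$$

*Proof.* See Appendix B. ∎

Thus the limit in Theorem 1(c) is optimal. Moreover, an estimator that attains it on all the class-preserving instances (12) cannot stay within any constant factor of the local error.

Define the *price* $\Pi$ as the infimum of $\sup_{h\in\mathcal H}r(h)-J$ over estimators with $\sup_{h\in\mathbb R^M}r(h)\le(1+\rho)S$. Define $\Pi_\epsilon$ in the same way, over $\epsilon$-DP protocols in the model of Section II-B.

**Corollary 1.** For every $\epsilon>0$,
$$\lambda e^{-\Lambda-14D^{2/3}}\le\Pi\le\Pi_\epsilon\le8e^8\lambda e^{-\Lambda}.$$
Hence $\ln(\lambda/\Pi)$ and $\ln(\lambda/\Pi_\epsilon)$ both equal $\Lambda\,(1+O(D^{-1/3}))$, uniformly in the instance, $\rho$, and $\epsilon$.

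*Proof.* Apply Theorem 2 for the lower bound. For the upper bound, apply Theorem 1(a) and (b), with $q=2$, to the instances (12). The last claim follows from Lemma 4. ∎

### D. Comparison With Private-ColME

The next result is a case of the phenomenon described in [10].

**Proposition 2.** Let $M\ge4$, and run Private-ColME under the hypotheses of [4, Thm. 1]. The supremum of $R_t/S$ over two-class instances with a fixed common variance tends to infinity with $t$.

*Proof.* Fix $H>0$. Take two classes of size at least two whose distributions are translates of each other, with variance $\sigma^2$ and gap $H/\sqrt t$. For large $t$, each received statistic has variance between $\sigma^2/t$ and $O(1/t)$ [4, App. A].

Each standardized test statistic has bounded mean and unit variance, while the acceptance threshold tends to infinity. By Chebyshev's inequality, all tests accept with probability tending to one.

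On that event, the estimate equals a linear statistic whose weights are at least some $\alpha>0$ independent of $H$ and $t$. This statistic has bias at least $\alpha H/\sqrt t$ in absolute value and variance at most $\sigma^2/t$. For $H\ge4\sigma/\alpha$, Chebyshev's inequality gives $\liminf_tR_t\ge\alpha^2H^2/8$. Since $H$ is arbitrary, the claim follows. ∎

As an illustration of the limits, take the main scenario of [4], with $200$ agents of equal variance in three classes. For $q=2$ and $\rho=0$, we have $\Lambda>30.2$, and (11) is below $(1+10^{-9})J$ for every $\epsilon>0$. For the first mechanism of [4], with the privacy parameters used there and balanced classes, the variance formula in [4, App. A] gives about $2.6J$ even when the classes are known.

## VI. Conclusion

Private collaboration can be made uniformly no worse than local estimation, without knowing the variances, at an exponentially small cost relative to ideal pooling. We determined the exponent of this cost and showed that privacy does not change it.

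Some limitations remain. The degree of the polynomial in Theorem 1(a) is large and has not been optimized, and we make no claim about performance at practical horizons. That part concerns the average over agents, as does [4, Thm. 1]. For equal variances and $q=2$, the choice $\rho=0$ gives a first-order gain only when $M-K\ge5$; part (c) has no such restriction. Finally, the bounds on the price differ by a factor $e^{O(D^{2/3})}$, and restricted communication graphs are not covered.

## Appendix A: Proof of Theorem 1

We write $o_*$ for any quantity whose absolute value is at most $A^{C'}t^{-1/C'}$ whenever $t\ge A^{C'}$, where $C'$ depends only on $q$. The bound must be uniform in the instance and in all other variables. Note that $A\ge4$.

Such quantities remain $o_*$ when they are added or multiplied by a fixed power of $A$. Any fixed finite number of them are smaller than $\sigma_{\min}^2/10$ once $t\ge A^C$ with $C$ large enough. We assume such a $t$ throughout.

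The definitions give
$$2M\,t^{1-3/(2q)}\le s\le8M\,t^{1-3/(2q)},\qquad t-\tau_k\le5\sqrt{Mt}.\tag{14}$$
Hence $\delta=o_*$ and $n/t=1-o_*$. In particular, $n\ge t/2$ and $j<k$.

When the shrinkage is active, put $u=t\|\hat Py\|^2$. Since $u\psi(u)\le c$ and $\hat T\le\hat S\le M$,
$$t\|g(y)\|^2=u\psi(u)^2\le c\,\psi(u)\le(2+\rho)M.\tag{15}$$

### A. The Pilot

**Lemma 5.** There is an event $\mathcal E$, determined by the pilot, with $\Pr[\mathcal E^{\mathrm c}]\le t^{-2}$, on which
$$|\bar X_b^{(s)}-\mu_b|\le\delta,\qquad|U_b-\mu_b|\le\delta,\qquad|V_b-\sigma_b^2|\le\delta\qquad\text{for all }b.$$
If $\Delta>4\delta$, then the groups equal the classes on $\mathcal E$.

*Proof.* Each of $F_b^{(j)}/s$ and $Q_b^{(j)}/s$ is the sum of a data part and a noise part. The data parts have means $\mu_b$ and $\sigma_b^2$. Let $\mathcal E$ be the event that all these parts are within $\delta/2$ of their means.

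By Hoeffding's inequality, a data part violates this with probability at most $2e^{-(\ln t)^2/2}$. For a sum $Z$ of $j$ noises,
$$\mathbb E\exp\Big(\pm\frac{\epsilon Z}{4\sqrt j}\Big)=\Big(1-\frac1{4j}\Big)^{-j}\le\frac43.$$
Also $s\delta/\sqrt j\ge\sqrt j\ln t\ge t^{1/16}\ln t$. Thus
$$\Pr\big[|Z|>s\delta/2\big]\le3\exp\big(-\epsilon\,t^{1/16}(\ln t)/8\big).$$
A union bound gives $\Pr[\mathcal E^{\mathrm c}]\le t^{-2}$. Clipping does not increase the error of $V_b$, because $\sigma_b^2\in[1/t,1]$.

On $\mathcal E$, values $U_b$ from one class differ by at most $2\delta$. Values from different classes differ by at least $\Delta-2\delta$. This proves the last claim. ∎

### B. A Pointwise Inequality

Fix a pilot in $\mathcal E$ for which the shrinkage is active. Write $z=\sqrt t\,\hat Py$, so that $u=\|z\|^2$. The map $g$ is Lipschitz, and
$$\partial_ag_a(y)=-\hat P_{aa}\psi(u)-2\psi'(u)\,z_a(\hat P^\top z)_a\tag{16}$$
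at all but finitely many points of each line in direction $\mathbf 1_a$. At the exceptional points, we use (16) as the definition, with $\psi'$ the right derivative.

**Lemma 6.** For all $y\in\mathbb R^M$ and all $\xi_1,\dots,\xi_M\in[-1/n,1/n]$,
$$2\sum_a\sigma_a^2\,\partial_ag_a(y+\xi_a\mathbf 1_a)\le-2\hat T\psi(u)+(4q\hat\nu+o_*)\big(\psi(u)+\zeta\big).$$

*Proof.* Put $m=\max\{u,c\}$ and $\varphi=\psi(u)+\zeta=\max\{(c/m)^q,\zeta\}$. Then $|\psi'(u)|\le q\varphi/m$.

Fix $a$, and let a tilde denote values at $y+\xi_a\mathbf 1_a$. Since $\|\hat P\mathbf 1_a\|\le\sqrt M$ and $m\ge t^{-1/2}$,
$$\|\tilde z-z\|\le\frac{\sqrt{Mt}}{n}\le2\sqrt M\,t^{-1/4}\sqrt m=o_*\sqrt m.$$
The function $\sqrt m=\max\{\|z\|,\sqrt c\}$ is $1$-Lipschitz in $z$. It follows that
$$\tilde m=(1+o_*)m,\qquad\tilde\varphi=(1+o_*)\varphi,\qquad\psi(\tilde u)=\psi(u)+o_*\varphi.$$
Using $\|z\|\le\sqrt m$, we also get
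$$\tilde z_a(\hat P^\top\tilde z)_a=z_a(\hat P^\top z)_a+o_*m,\qquad|z_a(\hat P^\top z)_a|\le\sqrt M\,m.$$
Substitution into (16) gives
$$\partial_ag_a(y+\xi_a\mathbf 1_a)\le-\hat P_{aa}\psi(u)+\frac{2q\varphi}{m}\,\big|z_a(\hat P^\top z)_a\big|+o_*\varphi.$$

Multiply by $2\sigma_a^2$ and sum over $a$. On the right, replacing $\sigma_a^2$ by $V_a$ costs $o_*\varphi$, by Lemma 5. We have $\sum_aV_a\hat P_{aa}=\hat T$. By the Cauchy–Schwarz inequality and Lemma 1,
$$\sum_aV_a\big|z_a(\hat P^\top z)_a\big|\le(z^\top Vz)^{1/2}(z^\top\hat PV\hat P^\top z)^{1/2}\le z^\top Vz\le\hat\nu u.$$
The last step uses that $z$ vanishes on singleton groups. Since $u\le m$, the lemma follows. ∎

### C. Proof of Part (a)

Write $d=\bar X^{(t)}-\mu$, $g=g(Y)$, and $g_0=-\gamma(Y-\bar Y\mathbf 1)$. Put $\theta=t^{-1/10}$. Since $t\,\mathbb E\|d\|^2=S$,
$$R_t-S\le\mathbb E\big[2t\langle d,g_0\rangle+(1+\theta^{-1})t\|g_0\|^2\big]+\mathbb E[\Omega],\tag{17}$$
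where
$$\Omega=2t\langle d,g\rangle+(1+\theta)t\|g\|^2.$$

*The first term.* The covariance of $\bar X_a^{(t)}$ and $Y_b$ is $\sigma_a^2/t$ if $a=b$ and $0$ otherwise. Hence
$$2t\,\mathbb E\langle d,g_0\rangle=-2\gamma(1-1/M)S\le-\gamma S.$$
The means differ by at most $1$, and $\operatorname{Var}[Y_a]\le1/n+8k/(\epsilon n)^2\le1$. Thus
$$\mathbb E\|Y-\bar Y\mathbf 1\|^2\le\mathbb E\|Y-\mu_1\mathbf 1\|^2\le2M.\tag{18}$$
The first term of (17) is therefore at most
$$-\gamma S+4Mt^{-1/10}\gamma=-\gamma S+o_*\gamma.\tag{19}$$

*The second term on $\mathcal E$.* Condition on a pilot in $\mathcal E$, and write $\mathbb E'$ for the conditional expectation. If the shrinkage is inactive, then $\Omega=0$. Suppose that it is active, and put $u=t\|\hat PY\|^2$. Split $d$ according to the sample indices $i\le s$, $s<i\le\tau_k$, and $i>\tau_k$.

The indices $i>\tau_k$ are independent of $g$ and contribute nothing to $\mathbb E'\langle d,g\rangle$.

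The indices $i\le s$ give a vector $d'$ with $t\|d'\|\le\sqrt M\,s\delta$. If $\psi(u)>0$, then $u<c\zeta^{-1/q}$, and so $\|\hat PY\|\le\sqrt c\,t^{-1/2+5/(8q)}$. By (14),
$$|2t\langle d',g\rangle|\le2\sqrt8\,M\sqrt c\;t^{-1/(8q)}(\ln t)\,\psi(u)=o_*\psi(u).\tag{20}$$

For $s<i\le\tau_k$, apply Lemma 2 to $X_a^{(i)}$ with all other variables fixed. This gives
$$\mathbb E'\big[(X_a^{(i)}-\mu_a)g_a(Y)\big]=\frac{\sigma_a^2}{n}\,\mathbb E'\big[\partial_ag_a(Y+\xi_a\mathbf 1_a)\big].$$
Here $\xi_a=(X^*-X_a^{(i)})/n$, where $X^*$ is an independent zero-bias variable for $\mathcal D_a$. In particular, $|\xi_a|\le1/n$. The $n$ indices contribute equally, so their total contribution to $2t\,\mathbb E'\langle d,g\rangle$ is
$$2\sum_a\sigma_a^2\,\mathbb E'\big[\partial_ag_a(Y+\xi_a\mathbf 1_a)\big].$$

Combine Lemma 6, (15), and (20), and use $\theta c=o_*$ and $\hat\nu\le1$. We obtain
$$\mathbb E'[\Omega]\le\big(c-2\hat T+4q\hat\nu+o_*\big)\,\mathbb E'[\psi(u)]+(4q+1)\zeta.$$
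By (5) and Lemma 5, the first bracket is
$$\rho\hat S-\hat\nu+o_*\le\rho S-\sigma_{\min}^2+o_*\le\rho S.$$
Since $0\le\psi\le1$ and $\zeta=t^{-1/20}\gamma$, we conclude that $\mathbb E'[\Omega]\le\rho S+o_*\gamma$ on $\mathcal E$.

*The second term on $\mathcal E^{\mathrm c}$.* By (15) and $\|d\|\le\sqrt M$, we always have $|\Omega|\le4(2+\rho)M\sqrt t$. The event $\mathcal E^{\mathrm c}$ therefore contributes at most $4(2+\rho)Mt^{-3/2}=o_*\gamma$.

Together with (17) and (19), these bounds give
$$R_t\le(1+\rho)S-\gamma(S-o_*).$$
Since $S\ge\sigma_{\min}^2$, this proves (10). ∎

### D. Proof of Parts (b) and (c)

We treat instances that vary with $t$ directly. Relations (14) and (18) and Lemma 5 do not involve $\rho$. By (14) and the assumption on $\Delta$, we have $\Delta>4\delta$ for large $t$. Hence the groups are the classes with probability tending to one, and $\hat P\to P$ in probability.

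The summands of $d$ are bounded, so Lindeberg's theorem gives $\sqrt t\,d\Rightarrow N\sim\mathcal N(0,\Sigma)$. The fourth moments of $\sqrt t\,d$ are bounded. Furthermore,
$$t\,\mathbb E\big[(Y_a-\bar X_a^{(t)})^2\big]=\sigma_a^2\Big(\frac tn-1\Big)+\frac{8t(k-j)}{\epsilon^2n^2}\to0,\tag{21}$$
and $\sqrt t\,g_0\to0$ in $L^2$ by (18).

On $\mathcal E$ we have $\hat P\mu=0$. Thus $z=\sqrt t\,\hat PY$ converges, jointly with $\sqrt t\,d$, to $G=PN\sim\mathcal N(0,\Gamma)$. By Lemma 1, $(I-P)\Sigma P^\top=0$. So $N-G$ is independent of $G$ and has covariance $\Sigma-\Gamma$, whose trace is $J$.

*Part (b).* In probability, $c_+\to c_\infty=(x-(4q+1)\nu)_+$. The map
$$(c,z)\mapsto-\min\{1,(c/\|z\|^2)^q\}\,z,$$
taken to be $0$ at $z=0$, is continuous on $[0,\infty)\times\mathbb R^M$. Its value at $(c_+,z)$ differs from $\sqrt t\,g$ by at most $\max\{\zeta\|z\|,t^{-1/4}\}$. With $\psi_\infty(u)=\min\{1,(c_\infty/u)^q\}$, it follows that
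$$\sqrt t\,(\mu^{(t)}-\mu)\Rightarrow(N-G)+\big(1-\psi_\infty(\|G\|^2)\big)G.$$
By (15), $\sqrt t\,g$ is bounded, so the second moments converge as well:
$$R_t\to J+\mathbb E\Big[\big(1-\psi_\infty(\|G\|^2)\big)^2\|G\|^2\Big].$$
This limit is at least $J$. It is below $J+T=S$ exactly when $c_\infty>0$.

For $u>0$, the inequalities $1-w^q\le q(1-w)$ on $[0,1]$ and $w_+\le e^{\eta_*w-1}/\eta_*$ on $\mathbb R$ give
$$(1-\psi_\infty(u))^2u\le q(u-c_\infty)_+\le\frac q{\eta_*}\,e^{(4q+1)\eta_*\nu-1}\,e^{\eta_*(u-x)}.$$
By (9), $\mathbb E\,e^{\eta_*(\|G\|^2-x)}=e^{-\Lambda}$. By Lemma 4, $\eta_*\nu\le1$ and $1/\eta_*\le4\lambda$. This proves (11).

*Part (c).* If $K=M$, then $g=0$ on $\mathcal E$ and $G=0$. If $K<M$, then $c\to\infty$ in probability. In both cases, $\sqrt t\,g+z\to0$ in probability, and hence $\sqrt t\,(\mu^{(t)}-\mu)\Rightarrow N-G$.

On $\mathcal E$, we have $t\|g\|^2\le M^2t\|Y-\mu\|^2$, which is uniformly integrable by (21). By (15), the event $\mathcal E^{\mathrm c}$ contributes at most $(2+\ln t)Mt^{-2}$ to $t\,\mathbb E\|g\|^2$. The second moments therefore converge to the diagonal entries of $\Sigma-\Gamma$, which are $(\sum_{b\in\mathcal C_a}\sigma_b^{-2})^{-1}$. ∎

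## Appendix B: Proof of Theorem 2

### A. A Gaussian Inequality

Put $B=x-T=T+\rho S$.

**Lemma 7.** Let $W\sim\mathcal N(\omega,\Gamma)$ with $\omega\in\operatorname{range}\Gamma$. Let $f\in\mathbb R^M$ be a function of $W$ and of independent randomness whose law does not depend on $\omega$. If $\mathbb E_\omega\|f-\omega\|^2\le B+\lambda/4$ for all such $\omega$, then
$$\mathbb E_0\|f\|^2\ge\lambda\exp(-\Lambda-14D^{2/3}).$$

*Proof.* Rescale so that $\lambda=1$, and work in an orthonormal eigenbasis of $\Gamma$. Then $x=D\ge2$. Put $\ell=x^{2/3}$, so that $1\le\ell\le x$ and $x/\ell^2=\ell/x$.

*Step 1: change of measure.* Let $\beta_i=\lambda_i/(1-2\eta_*\lambda_i)-\lambda_i$. By Lemma 4,
$$\sum_i\beta_i=B,\qquad1\le\beta_1=\max_i\beta_i\le x.$$
Give $\omega$ the prior $\pi$ with independent coordinates $\omega_i\sim\mathcal N(0,\beta_i)$. The resulting marginal law of $W$ has density $\exp(\Lambda+\eta_*(\|W\|^2-x))$ with respect to $\mathcal N(0,\Gamma)$. Therefore,
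$$\mathbb E_0\|f\|^2=e^{-\Lambda}\int\mathbb E_\omega\Big[\|f\|^2e^{-\eta_*(\|W\|^2-x)}\Big]\,\pi(\mathrm d\omega).\tag{22}$$

*Step 2: the prior mass of a shell.* Let $\mathcal S=\{\omega:B+\ell\le\|\omega\|^2\le B+2\ell\}$. The variable $\Xi=\sum_{i\ge2}\omega_i^2$ has mean $B-\beta_1$ and variance at most $2\beta_1x$. Markov's and Chebyshev's inequalities give
$$\pi[\Xi>B+\ell]\le\frac B{B+\ell}\le1-\frac\ell{2x},\qquad\pi[\Xi<B-5\beta_1\ell]\le\frac{2\beta_1x}{16\beta_1^2\ell^2}\le\frac\ell{8x}.$$
So $B-5\beta_1\ell\le\Xi\le B+\ell$ with probability at least $3\ell/(8x)$.

For such $\Xi$, membership in $\mathcal S$ means that $\omega_1^2$ lies in an interval of length $\ell$ contained in $[0,7\beta_1\ell]$. On that range, the density of $\omega_1^2$ satisfies
$$\frac{e^{-w/(2\beta_1)}}{\sqrt{2\pi\beta_1w}}\ge\frac{e^{-7\ell/2}}{7x\sqrt\ell}.$$
Since $\ell^{3/2}=x$, we obtain
$$\pi[\mathcal S]\ge\frac{3\,e^{-7\ell/2}}{56\,x}.\tag{23}$$

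*Step 3: the estimator cannot vanish on the shell.* Fix $\omega\in\mathcal S$. Then $\|W\|^2$ has mean at most $x+2\ell$ and variance at most $2T+4\|\omega\|^2\le12x$. The event $\mathcal W=\{\|W\|^2\le x+9\ell\}$ thus fails with probability at most $12x/(49\ell^2)\le\ell/(4x)$. Since $B+\ell\le2x$, it follows that
$$\|\omega\|^2\Pr\nolimits_\omega[\mathcal W]\ge B+\ell/2.$$
The hypothesis gives $\mathbb E_\omega\|f-\omega\|^2\le B+\ell/4$. By Minkowski's inequality,
$$\big(\mathbb E_\omega[\|f\|^2;\mathcal W]\big)^{1/2}\ge\sqrt{B+\ell/2}-\sqrt{B+\ell/4}\ge\frac{\ell}{8\sqrt{3x/2}}\ge\frac1{\sqrt{96}}.\tag{24}$$

On $\mathcal W$, the exponential factor inside (22) is at least $e^{-9\ell/2}$, because $\eta_*<1/2$. Combining (22)–(24) gives
$$\mathbb E_0\|f\|^2\ge\frac{e^{-\Lambda-8\ell}}{1792\,x}\ge e^{-\Lambda-14\ell},$$
where we used $1792x\le e^{6x^{2/3}}$ for $x\ge2$. ∎

### B. Reduction to the Gaussian Problem

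We may assume that $r(0)<\infty$, since otherwise there is nothing to prove. By Jensen's inequality, we may also assume that the estimators are nonrandomized.

The densities $\prod_a\big(1+\theta_a(w_a-\mu_a)/\sigma_a^2\big)$ with respect to $\prod_a\mathcal D_a$ are smooth in $\theta$ and bounded away from zero near $\theta=0$. They form a model that is differentiable in quadratic mean at $0$, with Fisher information $\Sigma^{-1}$. The statistics $\hat h_t=\sqrt t\,(\mu^{(t)}-\mu)$ are tight under $h=0$, because $r(0)<\infty$. Lemma 3 and the portmanteau theorem give a randomized statistic $\hat h$ of $N\sim\mathcal N(h,\Sigma)$ such that
$$\mathbb E_h\|\hat h-h\|^2\le r(h)\qquad\text{for all }h\in\mathbb R^M.$$

Write $h=h_0+\omega$, with $h_0\in\mathcal H$ and $\omega\in\operatorname{range}P=\operatorname{range}\Gamma$. By Lemma 1, the vectors
$$H=(I-P)N\sim\mathcal N(h_0,\Sigma-\Gamma),\qquad W=PN\sim\mathcal N(\omega,\Gamma)$$
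are independent.

Fix $\omega$ and $m>0$. Give $h_0$ the prior $\mathcal N(0,m(\Sigma-\Gamma))$, which is supported on $\mathcal H$. The vector $h_0-\frac m{m+1}H$ is centered and independent of $H$, $W$, and the randomization. Its expected squared norm is $\frac m{m+1}J$. Hence, with $f=\hat h-\frac m{m+1}H$,
$$\mathbb E\|\hat h-h_0-\omega\|^2=\mathbb E_\omega\|f-\omega\|^2+\frac m{m+1}J.\tag{25}$$
The marginal law of $H$ does not depend on $\omega$, so $f$ has the form required in Lemma 7.

Taking $\omega=0$ in (25) gives
$$\sup_{h\in\mathcal H}r(h)\ge\mathbb E_0\|f\|^2+\frac m{m+1}J.\tag{26}$$
Letting $m\to\infty$ proves the first claim.

Now suppose that $r(h)\le(1+\rho)S$ for all $h$. By (25) and (8), for every $\omega$,
$$\mathbb E_\omega\|f-\omega\|^2\le(1+\rho)S-\frac m{m+1}J=B+\frac J{m+1}.$$
For large $m$, this is at most $B+\lambda/4$. Apply Lemma 7 in (26) and let $m\to\infty$ to obtain (13). ∎
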